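\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title[The least prehistory for delayed feedback control]{The least prehistory for robust stabilization of cycles by constant-gain delayed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $T\ge2$, and let $\M$ be a compact set of possible multipliers for maps of $\R^d$, symmetric about the real axis. We find the least $n$ for which one noninvasive delayed feedback control, with constant real scalar gains of either sign and delays at most $nT$, locally stabilizes every $T$-cycle of every map with multipliers in $\M$. It is the length of the shortest chain of round discs in an explicit open set. If $0\in\M$, the answer is the same for matrix gains, and for autonomous $C^1$ feedback laws with a uniform rate of convergence. In particular, for $T\ge3$ and $M\ge1$, the interval $[-M,0]$ can be stabilized if and only if
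$$M<\left(\frac{1+\sin(\pi/T)}{1-\sin(\pi/T)}\right)^{nT}.$$
The main step is a covering theorem for real rational functions with $T$-fold symmetry. Its proof uses the theorem of Eremenko and Gabrielov on rational functions with real critical points.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Ott, Grebogi, and Yorke \cite{ogy}, a standard way to control a chaotic system has been to stabilize one of its unstable periodic orbits. The delayed feedback control (DFC) of Pyragas \cite{pyragas92} does so without knowing where the orbit lies. The control is built from past states and vanishes once the motion has the desired period. Its cost is the length of the prehistory that must be stored.

For a $T$-cycle of a map $f$, Morg\"ul \cite{morgul} computed the characteristic polynomial of the Pyragas control. It involves the derivative of $f$ at each point of the cycle separately. Dmitrishin, Hagelstein, Khamitova, and Stokolos \cite{dhks} considered instead the closed loop system
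\begin{equation}\label{fir}
x(k+1)=\sum_{j=1}^{N}a_jf\big(x(k-(j-1)T)\big),\qquad a_1+\cdots+a_N=1 .
\end{equation}
They showed that its characteristic polynomial is
$$\lambda^{(N-1)T+1}-\mu\,(a_1\lambda^{N-1}+\cdots+a_N)^T,$$
where $\mu$ is the multiplier of the cycle. One control can therefore serve all maps whose multipliers lie in a given set, and they asked how short its prehistory can be.

For multipliers ranging over $[-M,0]$, the threshold for \eqref{fir} is $M=\cot^2\frac{\pi}{2(N+1)}$ when $T=1$ and $M=N^2$ when $T=2$ \cite{dk,dhkks}. Solyanik \cite{solyanik} studied general sets of multipliers and found the order $N\asymp\sqrt M$ for intervals. Multipliers in a chaotic system typically grow exponentially with $T$, so such a prehistory is very long. To shorten it, Dmitrishin, Stokolos, Skrynnik, and Franzheva \cite{dssf} added delayed states to \eqref{fir}, generalizing a scheme of Morg\"ul whose threshold is $(T/(T-2))^T$ for $T\ge3$. Finding the best range of this \emph{semilinear} control for $T\ge3$ is posed as a problem in \cite[\S2.3.2]{diss}.

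We take up the question behind these works without fixing the pattern of the delays. Let $T\geq 2$ and let $f:\R^d\to\R^d$ be a $C^1$ map. A \emph{control of depth $n$} is a closed loop system
\begin{equation}\label{general}
x(k+1)=\sum_{j=0}^{nT}\Big(B_j\,x(k-j)+C_j\,f\big(x(k-j)\big)\Big)
\end{equation}
whose gains $B_j,C_j$ are constant real $d\times d$ matrices. We always require it to be \emph{noninvasive}: for every $T$-periodic sequence $\eta$, substituting $\eta(i)$ for $x(i)$ and $\eta(i+1)$ for $f(x(i))$ must give an identity. The gains are \emph{scalar} if they are multiples of the identity matrix. All the controls above have this form, and \eqref{fir} has depth $N-1$. Another example is the \emph{recursive control}
\begin{equation}\label{recursive}
x(k+1)=\sum_{j=0}^{n}p_j\,f\big(x(k-jT)\big)-\sum_{j=1}^{n}q_j\,x(k+1-jT),
\end{equation}
where the real polynomials $P(z)=\sum_{j=0}^n p_jz^j$ and $Q(z)=1+\sum_{j=1}^n q_jz^j$ satisfy $P(1)=Q(1)$. It is a variant of the semilinear control with no restriction on signs. Recursion in DFC goes back to Socolar, Sukow, and Gauthier \cite{ssg}.

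As in \cite{dhks}, a cycle is \emph{stabilized} if the Jacobian of the $T$-step closed loop map at the cycle has spectral radius less than $1$. A control \emph{stabilizes} a set $\M\subset\C$ if it stabilizes every $T$-cycle, of every $f$, all of whose multipliers lie in $\M$. We assume throughout that
\begin{itemize}
\item[(H)] $\M$ is nonempty, compact, and symmetric about $\R$, and each $\mu\in\M$ is an eigenvalue of a real $d\times d$ matrix with spectrum in $\M$.
\end{itemize}
The last requirement holds if $\M\subset\R$, if $d$ is even, or if $d\ge2$ and $\M$ meets $\R$.

The least depth has a geometric description. With the convention $1/0=\infty$, put
$$\Omega=\Ch\setminus\{w:\ w^T=1/\mu\ \text{for some }\mu\in\M\}.$$
This is an open neighborhood of $0$, invariant under multiplication by $T$th roots of unity. A \emph{real disc} is either a point of $\Rh=\R\cup\{\infty\}$ or the image of the closed unit disc $\Db$ under a M\"obius transformation with real coefficients. It may contain $\infty$. Two points $y,y'\in\Rh$ are \emph{joined by $m$ discs in $K$} if there are points $y=y_0,y_1,\dots,y_m=y'$ of $\Rh$ such that each consecutive pair lies in a real disc contained in $K$. We say that $K$ \emph{contains an $n$-chain to $v$} if some $v_0\in\R$ with $\{|w|\le|v_0|\}\subset K$ is joined to $v$ by $n$ discs in $K$.

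Our main result, Theorem \ref{main}, is that \emph{some control of depth $n$ with scalar gains stabilizes $\M$ if and only if $\Omega$ contains an $n$-chain to $1$.} The recursive controls attain this bound. If $0\in\M$, then matrix gains do no better, and neither do autonomous $C^1$ laws with a uniform rate of convergence. For $\M=[-M,0]$ with $M\ge1$ and $T\ge3$, the least depth is
$$
n=1+\left\lfloor\frac{\log M}{T\log\rho}\right\rfloor,\qquad \rho=\frac{1+\sin(\pi/T)}{1-\sin(\pi/T)} .
$$
Each period of prehistory thus multiplies the admissible range by $\rho^T$. This factor is about $2702$ for $T=3$ and $1154$ for $T=4$, and it decreases to $e^{2\pi}\approx535$ as $T\to\infty$. If $M=\Lambda^T$, depth at most $1+T\log\Lambda/(2\pi)$ is enough, whereas $\sqrt M=\Lambda^{T/2}$.

In Section 2 we show that a stabilizing control is governed by a rational function $wR(w^T)$ with $\deg R\le n$. In Section 3 we prove that the range of such a function on $\Db$ contains an $n$-chain. Section 4 contains the main theorem and its applications, including an explicit control of logarithmic depth whose rate of convergence is nearly optimal.

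\section{Derivation of the rational function associated to a control}

Let $A_i$ be the derivative of $f$ at the $i$th point of a $T$-cycle, with indices taken mod $T$. The multipliers of the cycle are the eigenvalues of $A_{T-1}\cdots A_0$. We call $\A=(A_0,\dots,A_{T-1})$ \emph{admissible} if they lie in $\M$. Any tuple of real matrices occurs in this way, along any $T$ distinct points, for some smooth $f$.

On the space of $T$-periodic sequences in $\C^d$, define $(S\eta)(k)=\eta(k-1)$ and $(\A\eta)(k)=A_k\eta(k)$. For the control \eqref{general} set
$$B(w)=I-\sum_jB_jw^{j+1},\qquad C(w)=\sum_jC_jw^{j+1},$$
$$\chi(w;\A)=\det\big(B(wS)-C(wS)\A\big).$$
The letter $\omega$ always denotes a $T$th root of unity. On the $\omega$-eigenspace of $S$, the operator $B(wS)$ acts as the matrix $B(\omega w)$, and likewise for $C$. Noninvasiveness says that $C(S)=B(S)S$, that is,
\begin{equation}\label{noninv}
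C(\omega)=\omega B(\omega)\qquad\text{for all }\omega .
\end{equation}

The product formula below is due to \cite{dhks} for $Q=1$ and to \cite{dssf} for the semilinear control.

\begin{lem}\label{char}
The nonzero eigenvalues of the $T$-step closed loop Jacobian are the numbers $w^{-T}$ with $\chi(w;\A)=0$. For the control \eqref{recursive} and a cycle with multipliers $\mu_1,\dots,\mu_d$,
\begin{equation}\label{product}
\chi(w;\A)=\prod_{l=1}^d\big(Q(z)^T-\mu_l\,zP(z)^T\big),\qquad z=w^T .
\end{equation}
If $P$ and $Q$ are coprime, then \eqref{recursive} stabilizes $\M$ if and only if the function $F(w)=wP(w^T)/Q(w^T)$ maps $\Db$ into $\Omega$.
\end{lem}

\begin{proof}
The linearized system is $\xi(k+1)=\sum_j(B_j+C_jA_{k-j})\xi(k-j)$. A number $\lambda=w^{-T}\neq0$ is an eigenvalue exactly when this system has a nonzero solution with $\xi(k+T)=\lambda\xi(k)$. Writing $\xi(k)=w^{-k}\eta(k)$ with $\eta$ periodic turns the system into $B(wS)\eta=C(wS)\A\eta$. This proves the first statement.

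For \eqref{recursive} we have $B(wS)=Q(z)I$ and $C(wS)=wP(z)S$. The identity
\begin{equation}\label{cyclic}
\det(aI-bS\A)=\det\big(a^TI-b^TA_{T-1}\cdots A_0\big)
\end{equation}
for block cyclic matrices then gives \eqref{product}. If $P$ and $Q$ are coprime, then $wP(w^T)$ and $Q(w^T)$ have no common zero. Hence the $l$th factor of \eqref{product} vanishes exactly when $F(w)^T=1/\mu_l$. By (H), every point of $\M$ occurs as some $\mu_l$ for an admissible $\A$.
\end{proof}

Let $\RR_n$ be the class of functions $F(w)=wR(w^T)$, where $R$ is a rational function of degree at most $n$ with real coefficients and $R(0)\ne\infty$. A control that works for all maps turns out to have the structure of a recursive one.

\begin{thm}\label{reduction}
Let $T\ge2$ and assume {\rm (H)}. Suppose that a control of depth $n$ stabilizes $\M$, and that either its gains are scalar or $0\in\M$. Then $C(w)=F(w)B(w)$ for some $F\in\RR_n$ with $F(1)=1$ and $F(\Db)\subset\Omega$. If $F=wP(w^T)/Q(w^T)$ in lowest terms, then the right side of \eqref{product} divides $\chi(w;\A)$.
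\end{thm}

\begin{proof}
For admissible $\A$ we have $0\neq\chi(1;\A)=\det B(S)\det(I-S\A)$, so every $B(\omega)$ is invertible. Put
$$H(w)=B(w)^{-1}C(w),\qquad H_r(w)=\frac1T\sum_\omega\omega^{-r}H(\omega w)\quad(r\in\mathbb Z/T\mathbb Z).$$
By \eqref{noninv}, $H_1(1)=I$. Fix a real $w$ so close to $1$ that $H_1(w)$ and all the $B(\omega w)$ are invertible. The matrices $H_r=H_r(w)$ are real, and
$$\chi(w;\A)=\det B(wS)\cdot\Theta(\A),\qquad \Theta(\A)=\det\Big(I-\big(H_{i-j}A_j\big)_{0\le i,j<T}\Big).$$
For admissible $\A$, the polynomial $\chi(\cdot\,;\A)$ has constant term $1$, no zeros in $\Db$, and degree at most $\nu=dT(nT+1)$. Hence $|\chi(w;\A)|\le(1+|w|)^\nu$, and so $\Theta$ is bounded on admissible tuples.

We first show that we may assume
\begin{equation}\label{one}
\Theta(\A)=1\quad\text{whenever}\quad A_{T-1}\cdots A_0=0 .
\end{equation}
If $0\in\M$ and the product vanishes, then $t\A$ is admissible for every real $t$. The polynomial $t\mapsto\Theta(t\A)$ is therefore bounded, hence constant, and \eqref{one} follows.

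If $0\notin\M$, the gains are scalar. Let $\chi_1$ and $\Theta_1$ be the functions formed from the same gains with $d=1$. Take a real matrix $X$ with eigenvalues $\mu_1,\dots,\mu_d\in\M$, and positive numbers $t_i$ with product $1$. Triangularizing $X$ gives
$$\chi(\cdot\,;t_0X,t_1I,\dots,t_{T-1}I)=\prod_l\chi_1(\cdot\,;t_0\mu_l,t_1,\dots,t_{T-1}).$$
Each factor is free of zeros in $\Db$, so $\Theta_1(t_0\mu_1,t_1,\dots,t_{T-1})$ is bounded as before. Now $\Theta_1(a_0,\dots,a_{T-1})=\sum_Jc_J\prod_{i\in J}a_i$, where $J$ runs over the subsets of $\{0,\dots,T-1\}$ and $c_\emptyset=1$. Choose real $s_i$ with sum zero whose sums over nonempty proper subsets are distinct and nonzero. Setting $t_i=e^{ss_i}$ and letting $s\to\pm\infty$ shows that $c_J=0$ for all such subsets. Thus \eqref{one} holds for $\Theta_1$. In this case $H$ is already scalar, and we carry out the next two paragraphs with $d=1$.

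We claim that $H_{1-m}=0$ for $m=1,\dots,T-1$, and we argue by induction on $m$. Take $A_i=tI$ for $i<m-1$, $A_{m-1}=sX$ with $X$ an arbitrary real matrix, and $A_i=0$ for $i\ge m$. By the induction hypothesis,
$$\big(H_{i-j}A_j\big)_{0\le i,j<m}=L+sE,$$
where $L$ is strictly block lower triangular and the only possibly nonzero block of $E$ is $H_{1-m}X$, in position $(0,m-1)$. By \eqref{one}, $\det(I-L-sE)=1$. Differentiating at $s=0$ gives $\operatorname{tr}(YH_{1-m}X)=0$, where $Y$ is the $(m-1,0)$ block of $(I-L)^{-1}$. Since $X$ is arbitrary, $YH_{1-m}=0$. But $Y$ is a polynomial in $t$ with leading term $t^{m-1}H_1^{m-1}$, so it is invertible for large $t$. The claim follows, and $H_r=0$ for every $r\ne1$.

By \eqref{cyclic} we now have $\Theta(\A)=\det(I-H_1A_{T-1}\cdots H_1A_0)$. Let $u,v$ be column vectors and $\varphi,\psi$ row vectors with $\psi u=0$ and $\varphi H_1^{T-1}v\ne0$. Take $A_0=u\varphi$, $A_1=v\psi$, and $A_i=I$ otherwise. Then \eqref{one} gives $(\psi H_1u)(\varphi H_1^{T-1}v)=0$. So $\psi H_1u=0$ whenever $\psi u=0$, and $H_1$ is scalar.

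These conclusions hold for all real $w$ near $1$, hence identically in $w$. Thus $H=H_1=F\cdot I$ for a real rational function $F$ with $F(\omega w)=\omega F(w)$, $F(0)=0$, and $F(1)=1$. Write $F=wP(w^T)/Q(w^T)$ with $P,Q$ coprime and $Q(0)=1$. Since $C=FB$, there is a nonzero matrix polynomial $\widetilde B$ with
$$B(w)=Q(w^T)\widetilde B(w),\qquad C(w)=wP(w^T)\widetilde B(w).$$
The degrees of $B$ and $C$ are at most $nT+1<(n+1)T$, so $P$ and $Q$ have degree at most $n$. Finally, $\chi(w;\A)$ equals $\det\widetilde B(wS)$ times the right side of \eqref{product}. The recursive control defined by $P$ and $Q$ therefore stabilizes $\M$, and Lemma \ref{char} gives $F(\Db)\subset\Omega$.
\end{proof}

\section{Chains of discs in the range of a rational function}

We use two published results. The \emph{polar form} of a polynomial $p$ of degree at most $m$ is the symmetric polynomial $\hat p(z_1,\dots,z_m)$, affine in each variable, with $\hat p(z,\dots,z)=p(z)$.

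\medskip
\noindent\textbf{Grace--Walsh--Szeg\H{o} theorem} \cite[\S3.4]{rs}. \emph{If $z_1,\dots,z_m$ lie in a closed Euclidean disc $\Delta$, then $\hat p(z_1,\dots,z_m)=p(z)$ for some $z\in\Delta$.}

\medskip
\noindent\textbf{Eremenko--Gabrielov theorem} \cite{eg}. \emph{If all critical points of a rational function lie on a circle in $\Ch$, then the function maps that circle into a circle.}

\medskip
The first of these already produces chains.

\begin{lem}\label{grace}
Let $g$ be a real rational function of degree at most $m$, and let $\Delta$ be the closed disc with diameter $[a,b]\subset\R$. Then $g(a)$ and $g(b)$ are joined by $m$ discs in $g(\Delta)$.
\end{lem}

\begin{proof}
This is clear if $g$ is constant or $g(\Delta)=\Ch$. Otherwise write $g=p/q$ in lowest terms. If $c\notin g(\Delta)$, then $p-cq$ has no zero in $\Delta$, so $\hat p-c\hat q$ has no zero in $\Delta^m$. (For $c=\infty$ read $q$ and $\hat q$.) Hence $\hat p$ and $\hat q$ have no common zero in $\Delta^m$, and $\hat g=\hat p/\hat q$ maps $\Delta^m$ into $g(\Delta)$. Let $y_j=\hat g(b,\dots,b,a,\dots,a)$, with $j$ entries equal to $b$. The function $z\mapsto\hat g(b,\dots,b,z,a,\dots,a)$, with $z$ in the $j$th place, is constant or a real M\"obius transformation. It maps $\Delta$ onto a real disc containing $y_{j-1}$ and $y_j$.
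\end{proof}

Applied directly to $F\in\RR_n$, Lemma \ref{grace} gives $nT+1$ discs, and we need $n$. We will shrink the range of $F$ within $\RR_n$ until $R$ degenerates, and apply the lemma only to the part of $R$ that splits off. The idea that a range can be shrunk unless all critical points lie on the unit circle comes from the work of C\'ordova and Ruscheweyh on polynomials \cite{cr}. For polynomials this obstruction does occur. In $\RR_n$ it occurs only when the range is the whole sphere.

For $F=wP(w^T)/Q(w^T)$ we have $F'(w)=W(w^T)/Q(w^T)^2$, where
$$W(z)=PQ+Tz(P'Q-PQ').$$

\begin{lem}\label{nostop}
Let $F\in\RR_n$, with $P/Q$ in lowest terms and of degree exactly $n\ge1$. If $W$ has $2n$ zeros on $\partial\D$, counted with multiplicity, then $F(\Db)=\Ch$.
\end{lem}

\begin{proof}
The coefficient of $z^{2n}$ in $W$ is $p_nq_n$, which must be nonzero. So $F$ has degree $nT+1$, and its $2nT$ critical points are the zeros of $W(w^T)$. They all lie on $\partial\D$. By the Eremenko--Gabrielov theorem, $F(\partial\D)$ lies in a circle $\Gamma$. Let $U$ be either component of $\Ch\setminus\Gamma$. The set $F(\D)\cap U=F(\Db)\cap U$ is open and closed in $U$. It is nonempty, because $F$ at least doubles angles at a critical point on $\partial\D$. Hence the compact set $F(\Db)$ contains both components.
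\end{proof}

For a smooth function $\phi\ge0$ on $\Ch$, put
$$I_\phi(F)=\int_\D\phi(F)\,(F^\#)^2\,dA,\qquad F^\#=\frac{|F'|}{1+|F|^2}.$$
Thus $I_1(F)$ is the spherical area of $F(\D)$, counted with multiplicity.

\begin{lem}\label{shrink}
Let $n\geq 1$ and $F\in\RR_n\setminus\RR_{n-1}$, and suppose $F(\Db)\ne\Ch$. Then there is $G\in\RR_n$ with $G(1)=F(1)$, $G(\Db)\subset F(\Db)$, and $I_1(G)<I_1(F)$.
\end{lem}

\begin{proof}
For $\zeta\in\C$ set
$$h_\zeta(z)=\frac{|\zeta|^2-1}{|\zeta|^2+1}\cdot\frac{(\zeta-1)(1-z)}{\zeta-z},$$
and set $h_\infty(z)=1-z$. If $|\zeta|=1$ then $h_\zeta=0$. For other finite $\zeta$ and $|z|=1$, a direct computation gives
\begin{equation}\label{positive}
\Re h_\zeta(z)=\frac{(|\zeta|^2-1)^2}{|\zeta|^2+1}\cdot\frac{|1-z|^2}{2|\zeta-z|^2},\qquad \Re h_\infty(z)=\frac{|1-z|^2}{2}.
\end{equation}

Let $\mathcal X$ be the set of coprime pairs $(P,Q)$ of real polynomials with $Q(0)=1$ and $\max(\deg P,\deg Q)=n$. It is an open subset of $\R^{2n+1}$, and $W\not\equiv0$ on it. Let $\zeta_1,\dots,\zeta_{2n}$ be the zeros of $W$, with $\infty$ counted $2n-\deg W$ times. Put $h=\sum_jh_{\zeta_j}$ and $V=hW$. If we write $W=\prod_j(\alpha_j-\beta_jz)$ with $\zeta_j=\alpha_j/\beta_j$, then
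$$V(z)=(1-z)\sum_j\frac{|\alpha_j|^2-|\beta_j|^2}{|\alpha_j|^2+|\beta_j|^2}\,(\alpha_j-\beta_j)\prod_{i\ne j}(\alpha_i-\beta_iz).$$
So $V$ is a polynomial of degree at most $2n$ with $V(1)=0$. It is real because the zeros of $W$ are symmetric about $\R$. It depends continuously on $(P,Q)$ because these zeros, as an unordered tuple in $\Ch$, do.

Consider the linear map $(P_1,Q_1)\mapsto P_1Q-PQ_1$ on pairs of real polynomials of degree at most $n$ with $Q_1(0)=0$. An element of its kernel is a constant multiple of $(P,Q)$, and hence is zero. By counting dimensions, the map is an isomorphism onto the real polynomials of degree at most $2n$. Therefore the equation
$$\dot PQ-P\dot Q=-V$$
defines a continuous vector field on $\mathcal X$. By Peano's theorem it has a $C^1$ solution for $0\le\tau\le\tau_0$ starting from the pair that represents $F$. The corresponding functions $F_\tau\in\RR_n$ satisfy the equation of Loewner type
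$$\partial_\tau F_\tau(w)=-w\,h(w^T)\,F_\tau'(w),$$
where $h$ depends on $\tau$. Since $V(1)=0$, the point $F_\tau(1)\in\Ch$ does not move.

As a map into the sphere, $wP(w^T)/Q(w^T)$ is smooth in $(P,Q,w)\in\mathcal X\times\C$. Stokes' theorem thus gives, with $w=e^{it}$,
\begin{align*}
\frac{d}{d\tau}I_\phi(F_\tau)&=\int_0^{2\pi}\phi(F_\tau)\,\frac{\Im\big(\overline{\partial_\tau F_\tau}\,\partial_tF_\tau\big)}{(1+|F_\tau|^2)^2}\,dt\\
&=-\int_0^{2\pi}\phi(F_\tau)\,(F_\tau^\#)^2\,\Re h(e^{iTt})\,dt\ \le\ 0 .
\end{align*}
If $\phi$ vanishes on $F(\Db)$, it follows that $I_\phi(F_\tau)=0$ for all $\tau$. Since $F_\tau$ is not constant, this shows that $F_\tau(\Db)\subset F(\Db)$. By Lemma \ref{nostop}, some $\zeta_j$ lies off $\partial\D$ when $\tau=0$. By \eqref{positive}, the derivative of $I_1(F_\tau)$ at $\tau=0$ is then negative. We take $G=F_\tau$ for a small $\tau>0$.
\end{proof}

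We next describe how a sequence in $\RR_n$ degenerates. Distances on $\Ch$ are chordal. If $|e|<\varepsilon$ and $|c-1|<\varepsilon\le\frac12$, then $y+e$ and $cy$ are within $O(\varepsilon)$ of $y$, uniformly in $y\in\Ch$. A \emph{real rotation} is a map $\sigma(y)=(y\cos\theta-\sin\theta)/(y\sin\theta+\cos\theta)$ with $\theta$ real. Real rotations are isometries, and they act transitively on $\Rh$.

\begin{lem}\label{bubble}
Let $K\ne\Ch$ be compact, and let $F_k\in\RR_n$ satisfy $F_k(\Db)\subset K$ and $F_k(1)=v$. Then there are an integer $m$ with $0\le m\le n$ and a function $G\in\RR_{n-m}$ such that $G(\Db)\subset K$, $I_1(G)\le\limsup I_1(F_k)$, and $G(1)$ is joined to $v$ by $m$ discs in $K$.
\end{lem}

\begin{proof}
Write $F_k=wR_k(w^T)$ and $R_k=P_k/Q_k$ in lowest terms, now scaled so that the coefficient vector of $(P_k,Q_k)$ has length $1$. Passing to a subsequence, we have $(P_k,Q_k)\to(P,Q)\ne(0,0)$. Put $R=P/Q$ and $G=wR(w^T)$. Then $F_k\to G$ off a finite set. The $F_k$ omit a fixed open set on $\D$, so by Montel's theorem the convergence is locally uniform in $\D$. Hence $G(0)=0$, which forces $R(0)\ne\infty$. Also $G(\Db)\subset K$, and the bound on $I_1(G)$ follows from Fatou's lemma. Let $m\ge0$ be the largest integer such that $(z-1)^m$ divides both $P$ and $Q$. Then $G\in\RR_{n-m}$.

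Choose a real rotation $\sigma$ with $\sigma(R(1))=0$. The denominators $P_k\sin\theta+Q_k\cos\theta$ of $\sigma\circ R_k$ converge to a polynomial with a zero of order exactly $m$ at $1$. Fix $\delta_0>0$ so that this polynomial has no other zero in $|z-1|\le\delta_0$. For large $k$ write
$$\sigma\circ R_k=g_k+e_k,$$
where $g_k$ is the sum of the principal parts at the poles in $|z-1|<\delta_0$. Then $g_k$ is real, and by Hurwitz's theorem it has degree at most $m$. The function $e_k$ is the Cauchy integral of $\sigma\circ R_k$ over $|z-1|=\delta_0$. So $e_k\to\sigma\circ R$ uniformly on $|z-1|\le\delta_0/2$.

Given a small $\varepsilon>0$, let $\Delta\subset\Db$ be the disc with diameter $[1-\delta,1]$. Choose $\delta<\delta_0/2$ so that $|\sigma\circ R|<\varepsilon$ and $|z^{1/T}-1|<\varepsilon$ on $\Delta$. For large $k$ we have $|e_k|<\varepsilon$ on $\Delta$. Then for $z\in\Delta$ the three points
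$$\sigma^{-1}(g_k(z)),\qquad R_k(z),\qquad z^{1/T}R_k(z)=F_k(z^{1/T})\in K$$
are within $O(\varepsilon)$ of one another. Moreover $R_k(1)=v$, and for large $k$ the point $R_k(1-\delta)$ is within $O(\varepsilon)$ of $R(1)=G(1)$.

Apply Lemma \ref{grace} to $\sigma^{-1}\circ g_k$. It gives $m$ discs in an $O(\varepsilon)$-neighborhood of $K$ that join a point within $O(\varepsilon)$ of $G(1)$ to a point within $O(\varepsilon)$ of $v$. Let $\varepsilon\to0$ along a sequence for which the discs and the junction points converge. A Hausdorff limit of real discs is a real disc or all of $\Ch$, and the second case is excluded because the limits lie in $K$.
\end{proof}

\begin{thm}\label{covering}
If $F\in\RR_n$, then $F(\Db)$ contains an $n$-chain to $F(1)$. Conversely, let $U\subset\Ch$ be open and invariant under multiplication by $T$th roots of unity. If $U$ contains an $n$-chain to $v$, then there is $F\in\RR_n$ with $F(1)=v$ and $F(\Db)\subset U$.
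\end{thm}

\begin{proof}
We prove the first statement by induction on $n$. If $n=0$, then $F(w)=v_0w$ and the statement is clear. Let $n\ge1$, $K=F(\Db)$, and $v=F(1)$. We may assume $K\ne\Ch$. Take a minimizing sequence for $I_1$ in the class
$$\{G\in\RR_n:\ G(\Db)\subset K,\ G(1)=v\},$$
and let $m$ and $G$ be given by Lemma \ref{bubble}. If $m\ge1$, then by induction $K$ contains an $(n-m)$-chain to $G(1)$, and $m$ more discs take us to $v$. If $m=0$, then $G(1)=v$ and $G$ is a minimizer. Lemma \ref{shrink} then shows that $G\in\RR_{n-1}$. By induction $K$ contains an $(n-1)$-chain to $v$, to which we append the disc $\{v\}$.

For the converse, let the chain have points $v_0,\dots,v_n=v$ and discs $\Delta_1,\dots,\Delta_n$. The function $v_0w$ settles the case $n=0$. By induction, there is $G=wR(w^T)\in\RR_{n-1}$ with $G(1)=v_{n-1}$ and $G(\Db)\subset U$. We may assume $v_n\ne v_{n-1}$. Choose a real M\"obius transformation $\psi$ with $\psi(-1)=v_{n-1}$, $\psi(1)=v_n$, and $\psi(\Db)\subset\Delta_n$. Choose a real rotation $\sigma$ with $\sigma(v_{n-1})=0$. For $0<r<1$ put
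$$R_r(z)=\sigma^{-1}\left(\sigma(R(z))+\sigma\Big(\psi\Big(\frac{z-r}{1-rz}\Big)\Big)\right),\qquad F_r(w)=wR_r(w^T).$$
Then $R_r$ is real, has degree at most $n$, and satisfies $R_r(1)=v_n$.

Let $w\in\Db$ and $z=w^T$. Given $\varepsilon>0$, choose $\delta\in(0,1)$ so that $|\sigma\circ R|<\varepsilon$ and $|z^{1/T}-1|<\varepsilon$ for $|z-1|\le\delta$. For such $z$ and every $r$, the point $F_r(w)$ is within $O(\varepsilon)$ of the compact set $\bigcup_\omega\omega\Delta_n\subset U$. We fix $\varepsilon$ so small that this forces $F_r(w)\in U$. On the set where $|z-1|\ge\delta$, we have $(z-r)/(1-rz)\to-1$ uniformly as $r\to1$, so $R_r\to R$ uniformly there. Since $R(0)$ is finite, also $F_r\to G$ uniformly there. Thus for $r$ near $1$ we have $R_r(0)\neq\infty$ and $F_r(\Db)\subset U$.
\end{proof}

\section{Stabilization of $T$-cycles}

A \emph{nonlinear control of depth $n$} is a system
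$$x(k+1)=\Psi\big(x(k),\dots,x(k-nT),f(x(k)),\dots,f(x(k-nT))\big),$$
where $\Psi$ is a $C^1$ function, independent of $k$ and $f$, that is noninvasive in the same sense as \eqref{general}. It stabilizes $\M$ \emph{with a uniform rate} if one number $r<1$ bounds the closed loop spectral radius at every $T$-cycle, of every $f$, with multipliers in $\M$.

\begin{thm}\label{main}
Let $T\ge2$ and $n\ge0$, and assume {\rm (H)}. The following are equivalent.
\begin{itemize}
\item[(a)] $\Omega$ contains an $n$-chain to $1$.
\item[(b)] Some recursive control \eqref{recursive} of depth $n$ stabilizes $\M$.
\item[(c)] Some control \eqref{general} of depth $n$ with scalar gains stabilizes $\M$.
\end{itemize}
If $0\in\M$, these are also equivalent to each of the following.
\begin{itemize}
\item[(d)] Some control \eqref{general} of depth $n$ with matrix gains stabilizes $\M$.
\item[(e)] Some nonlinear control of depth $n$ stabilizes $\M$ with a uniform rate.
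\end{itemize}
\end{thm}

\begin{proof}
Assume (a). Theorem \ref{covering} gives $F\in\RR_n$ with $F(1)=1$ and $F(\Db)\subset\Omega$, and Lemma \ref{char} gives (b). Clearly (b) implies (c). If (c) holds, or if (d) holds and $0\in\M$, then Theorem \ref{reduction} gives such an $F$, and Theorem \ref{covering} gives (a).

Next, (b) implies (e). Indeed, the nonzero closed loop eigenvalues are roots of the monic polynomials
$$\lambda^{nT+1}\big(Q(1/\lambda)^T-\mu\lambda^{-1}P(1/\lambda)^T\big),\qquad \mu\in\M .$$
These roots depend continuously on $\mu$, and $\M$ is compact.

Finally, assume (e), with rate $r$. Let $B_j$ and $C_j$ be the partial derivatives of $\Psi$ at the origin. Differentiating the noninvasiveness identity at $\eta=0$ shows that they define a noninvasive control \eqref{general}. Let $\A$ be admissible, and fix distinct points $x_0,\dots,x_{T-1}$. For each $\varepsilon>0$, some smooth map has the cycle $(\varepsilon x_i)$ with derivatives $A_i$. As $\varepsilon\to0$, the closed loop Jacobians of $\Psi$ at these cycles converge to the Jacobian of \eqref{general} at $\A$. The latter thus has spectral radius at most $r$, which proves (d).
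\end{proof}

We now count the discs for a sector of multipliers. The case $\beta=\pi$ is the interval $[-M,0]$, and the case $\beta=\pi/2$ is a half disc.

\begin{cor}\label{sector}
Let $M\ge1$, $T\ge2$, and $0<\beta\le\pi$, with $\theta=\beta/T<\pi/2$. If $\beta<\pi$, assume $d\ge2$. The set
$$\M=\{0\}\cup\{\mu:\ 0<|\mu|\le M,\ \beta\le|\arg\mu|\le\pi\}$$
is stabilized by some control of depth $n$ if and only if
$$M<\rho^{nT},\qquad\text{where}\quad\rho=\frac{1+\sin\theta}{1-\sin\theta}.$$
\end{cor}

\begin{proof}
Put $r=M^{-1/T}\le1$. The set $\Omega$ is the union of the disc $|w|<r$ and the $T$ open sectors $|\arg(\omega w)|<\theta$. It does not contain $\infty$. For $0<x<y$, the disc with diameter $[x,y]$ lies in the sector $|\arg w|<\theta$ when $y/x<\rho$, and touches its sides when $y/x=\rho$.

Suppose $r\rho^n>1$, so that $n\geq1$. Choose $v_0$ with $\rho^{-n}<v_0<r$. The points $v_j=v_0^{1-j/n}$ then give an $n$-chain to $1$.

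Conversely, let $v_0,\dots,v_n=1$ be the points of a chain in $\Omega$. Then $|v_0|<r$. Suppose that $v_{j-1}<r\rho^{j-1}$ but $v_j\ge r\rho^j$. The $j$th disc is Euclidean, so it contains the disc with diameter $[r\rho^{j-1},r\rho^j]$. That disc contains a point of argument $\theta$ and modulus at least $r$, which is not in $\Omega$. Hence $v_j<r\rho^j$ for every $j$, and $1<r\rho^n$.
\end{proof}

Since $\log\rho=2\int_0^\theta\sec t\,dt>2\theta$, the least depth is at most $1+\log M/(2\beta)$, whatever the period. The chains just constructed lie in $\Db$. So the answer does not change if we add to $\M$ a compact subset of $\D$, as long as (H) still holds. In the excluded case $T=2$, $\beta=\pi$, the set $\Omega$ contains the right half plane and depth $1$ suffices for every $M$.

The Pyragas control cannot stabilize a fixed point with an odd number of real multipliers greater than $1$ \cite{ushio}. Pyragas \cite{pyragas01} proposed unstable controllers as a remedy. In our setting these correspond to chains through $\infty$, and whether they help depends on the parity of the period.

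\begin{cor}\label{parity}
Let $T\ge2$ and assume {\rm (H)}. Some control with scalar gains, of some depth, stabilizes $\M$ if and only if either $\M\cap[1,\infty)=\emptyset$, or $T$ is odd and $\M\cap(-\infty,1]=\emptyset$. If $\M$ is a single real number satisfying this condition, then depth $1$ suffices.
\end{cor}

\begin{proof}
A real disc meets $\Rh$ in a connected set, and a compact arc of $\Omega\cap\Rh$ can be covered by small real discs in $\Omega$. So a chain exists exactly when $\Omega$ contains one of the two arcs of $\Rh$ from $0$ to $1$. It contains $[0,1]$ exactly when $\M\cap[1,\infty)=\emptyset$. For odd $T$, it contains the other arc exactly when $\M\cap(-\infty,1]=\emptyset$. For even $T$ we have $\Omega=-\Omega$, so the other arc, which contains $[-1,0]$, gives nothing new.

Let $\M=\{\mu\}$. If $|\mu|<1$, depth $0$ suffices. Otherwise the complement of $\Omega$ consists of $T$ points on the circle of radius $r=|\mu|^{-1/T}$. If $\mu\le-1$, then $r$ is not one of them, and we use the disc with diameter $[v_0,1]$ for $v_0$ slightly less than $r$. If $\mu>1$ and $T$ is odd, then $-r$ is not one of them, and we use the complement of the open disc with diameter $[v_0,1]$ for $v_0$ slightly greater than $-r$.
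\end{proof}

The controls built in Theorem \ref{covering} use widely separated time scales and may converge slowly. For intervals we now show that logarithmic depth is compatible with nearly the best possible rate. The construction adapts the geometric spacing of poles and zeros used to approximate fractional powers in filter design \cite{charef}. For $T=1$, the bound $4r/(1-r)^2$ below appears in \cite{dfs}.

\begin{thm}\label{rate}
Let $T\ge2$.
\begin{itemize}
\item[(i)] Let $0<r<1$. If a control \eqref{general} of any depth has closed loop spectral radius at most $r$ at all $T$-cycles with multipliers in $[-M,0]$, then $M\le4r/(1-r)^2$.
\item[(ii)] Let $0<\kappa<1$, $n\ge1$, and $r=1-\kappa^n$. An explicit recursive control of depth $n$ has this property for $M=r(1-r^2)^{-2\kappa^3}$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Take $P$ and $Q$ from Theorem \ref{reduction} and put $\Phi=z(P/Q)^T$. The polynomials $Q^T-\mu zP^T$ with $-M\le\mu\le0$ have no zeros in $|z|<1/r$. So $M\Phi(\zeta/r)$ is holomorphic in $\D$, vanishes at $0$, and omits $(-\infty,-1]$. It is therefore subordinate to $4\zeta/(1-\zeta)^2$. Its value at $\zeta=r$ is $M$, and the Schwarz lemma gives the bound.

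(ii) Put $u_j=1-\kappa^j$, $\gamma=2\kappa^2/T<1$, and $b_j=u_{j-1}+\gamma(u_j-u_{j-1})$. With $E=\bigcup_{j=1}^n[u_{j-1},b_j]$, define
$$R(z)=\prod_{j=1}^n\frac{1-u_{j-1}z}{1-b_jz}=\exp\int_E\frac{z\,du}{1-uz},\qquad\Phi(z)=zR(z)^T.$$
For $u,u'\in[u_{j-1},u_j]$ and $z\in\Db$, we have $|1-uz|\ge\kappa^j$ and $|u-u'|\le\kappa^{j-1}-\kappa^j$. Hence
\begin{equation}\label{harnack}
|1-u'z|\le\kappa^{-1}|1-uz| .
\end{equation}
It follows that for $0<t<\pi$,
\begin{align*}
0<\arg R(e^{it})&=\int_E\frac{\sin t\,du}{|1-ue^{it}|^2}\\
&<\frac{\gamma}{\kappa^2}\int_0^1\frac{\sin t\,du}{|1-ue^{it}|^2}=\frac{\pi-t}{T}.
\end{align*}
So $\Im\Phi>0$ on the open upper half of $\partial\D$. By the maximum principle on the upper half disc, the only points of $\Db$ where $\Phi$ is real are those of $[-1,1]$. There $\Phi>-1$, since $R>0$ on $[-1,1]$ and $R<1$ on $[-1,0)$. Thus $\Phi$ omits $(-\infty,-1]$ and $\infty$ on $\Db$. By \eqref{harnack} again, and since $u_n=r$,
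$$\log R(r)\ge\gamma\kappa\int_0^r\frac{r\,du}{1-ur}=\frac{2\kappa^3}{T}\log\frac1{1-r^2}.$$
Hence $\Phi(r)\ge M$.

Now use the control \eqref{recursive} with $P(z)/Q(z)=R(rz)/R(r)$. By Lemma \ref{char}, a nonzero eigenvalue $\lambda$ satisfies $\Phi(r/\lambda)=\Phi(r)/\mu$ for some multiplier $\mu\in[-M,0]$. This value lies in $(-\infty,-1]\cup\{\infty\}$, so $|\lambda|<r$.
\end{proof}

Given $\varepsilon>0$ and $M\ge2$, take $\kappa$ close to $1$ and the least $n$ for which (ii) covers $[-M,0]$. This gives depth $O_\varepsilon(\log M)$ and spectral radius at most $1-c_\varepsilon M^{-1/2-\varepsilon}$, with constants independent of $T$. By (i), no depth allows a uniform bound below $1-2M^{-1/2}$.

As a numerical illustration, the control
$$x(k+1)=0.1\,f(x(k))-0.08\,f(x(k-3))+0.98\,x(k-2)$$
stabilizes all $3$-cycles with multipliers in $(-1331,0]$. To see this, put $\Phi=z(P/Q)^3$ and $y=\tan(t/2)$. Then for $0<t<\pi$,
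$$\arg\Phi(e^{it})=2\arctan y+3(\arctan99y-\arctan9y).$$
The bracket is positive. It is at most $\arcsin\frac56$ for $y\le0.09$, at most $\pi/4$ for $0.09\le y\le0.4$, and at most $1/(9y)$ for $y\ge0.4$. In each range the argument is less than $\pi$. So $\Im\Phi>0$ on the upper half disc. Hence $\Phi$ increases on $[-1,1]$, and its least real value on $\Db$ is $\Phi(-1)=-1/1331$.

\section{Conclusions and Future Directions}

For constant scalar gains and $T\ge2$, the least depth needed to stabilize a compact set of multipliers is the length of a shortest chain of discs. For intervals and sectors this length is at most logarithmic in the size of the set. When $0\in\M$, neither matrix gains nor other delays improve on the recursive control. These results concern local stability. Our gains have both signs, so the controls need not preserve a convex invariant set of $f$. The lower bounds do not cover gains that vary with time.

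Prehistory can also be measured in single steps. The proof of Theorem \ref{reduction} is unchanged if the upper limit $nT$ in \eqref{general} is raised to $(n+1)T-2$. So if the least depth in Theorem \ref{main} is $n\ge1$, then the least possible upper limit is $nT$ or $nT-1$. The second value corresponds to the extra condition $p_n=0$, which gives the semilinear control of \cite{dssf} with $N=n$ and arbitrary real coefficients. For that control and $T\ge3$, Corollary \ref{sector} with $\beta=\pi$ places the supremum of the admissible $M$ between $\rho^{(N-1)T}$ and $\rho^{NT}$. This determines its exponential growth rate but not its exact value.

\medskip
\noindent\textbf{Problem:} For which sets $\M$ can the last step of prehistory be saved? In particular, what is the exact threshold for $[-M,0]$ when $p_n=0$ and $T\ge3$?
\medskip

When $p_n=0$ and $q_n\ne0$, the function $F$ has a critical point at $\infty$, and Lemma \ref{nostop} has no direct analogue. It would also be of interest to find the exact least depth for a prescribed rate of convergence, since Theorem \ref{rate} gives only an upper bound for it.

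\begin{thebibliography}{99}

\bibitem{charef} A. Charef, H. H. Sun, Y. Y. Tsao, and B. Onaral, \emph{Fractal system as represented by singularity function}, IEEE Trans. Automat. Control \textbf{37} (1992), 1465--1470.

\bibitem{cr} A. C\'ordova and S. Ruscheweyh, \emph{Subordination of polynomials}, Rocky Mountain J. Math. \textbf{21} (1991), 159--170.

\bibitem{dfs} D. Dmitrishin, E. Franzheva, and A. Stokolos, \emph{Fast cycles detecting in non-linear discrete systems}, arXiv:1608.07588.

\bibitem{dhkks} D. Dmitrishin, P. Hagelstein, A. Khamitova, A. Korenovskyi, and A. Stokolos, \emph{Fej\'er polynomials and control of nonlinear discrete systems}, arXiv:1804.04537.

\bibitem{dhks} D. Dmitrishin, P. Hagelstein, A. Khamitova, and A. Stokolos, \emph{On the stability of cycles by delayed feedback control}, Linear Multilinear Algebra \textbf{64} (2016), 1538--1549; arXiv:1501.04573.

\bibitem{diss} D. Dmitrishin, I. E. Iacob, I. Skrinnik, and A. Stokolos, \emph{Finding, stabilizing, and verifying cycles of nonlinear dynamical systems}, arXiv:1712.06035.

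\bibitem{dk} D. Dmitrishin and A. Khamitova, \emph{Methods of harmonic analysis in nonlinear dynamics}, C. R. Math. Acad. Sci. Paris \textbf{351} (2013), 367--370.

\bibitem{dssf} D. Dmitrishin, A. Stokolos, I. Skrynnik, and E. Franzheva, \emph{Generalization of nonlinear control for nonlinear discrete systems}, arXiv:1709.10410.

\bibitem{eg} A. Eremenko and A. Gabrielov, \emph{Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry}, Ann. of Math. (2) \textbf{155} (2002), 105--129.

\bibitem{morgul} \"O. Morg\"ul, \emph{On the stability of delayed feedback controllers}, Phys. Lett. A \textbf{314} (2003), 278--285.

\bibitem{ogy} E. Ott, C. Grebogi, and J. A. Yorke, \emph{Controlling chaos}, Phys. Rev. Lett. \textbf{64} (1990), 1196--1199.

\bibitem{pyragas92} K. Pyragas, \emph{Continuous control of chaos by self-controlling feedback}, Phys. Lett. A \textbf{170} (1992), 421--428.

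\bibitem{pyragas01} K. Pyragas, \emph{Control of chaos via an unstable delayed feedback controller}, Phys. Rev. Lett. \textbf{86} (2001), 2265--2268.

\bibitem{rs} Q. I. Rahman and G. Schmeisser, \emph{Analytic Theory of Polynomials}, Oxford University Press, 2002.

\bibitem{ssg} J. E. S. Socolar, D. W. Sukow, and D. J. Gauthier, \emph{Stabilizing unstable periodic orbits in fast dynamical systems}, Phys. Rev. E \textbf{50} (1994), 3245--3248.

\bibitem{solyanik} A. Solyanik, \emph{A-stabilization and the ranges of complex polynomials on the unit disk}, arXiv:1701.04784.

\bibitem{ushio} T. Ushio, \emph{Limitation of delayed feedback control in nonlinear discrete-time systems}, IEEE Trans. Circuits Systems I \textbf{43} (1996), 815--816.

\end{thebibliography}

\end{document}
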